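# Sharp Constants for the Gap Between Real-Time Storage Control and $T$-Slot Look-Ahead, With and Without Battery Wear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov-based controllers for a residential battery of capacity $B$ come with an $O(T/B)$ bound on their average cost above the $T$-slot look-ahead optimum. We ask for the smallest gap that any real-time controller can guarantee. We consider a lossless battery with equal charging and discharging limits $R$, loads served on arrival, and a benchmark that is energy neutral in each of a known sequence of frames. Inputs are arbitrary, and prices lie in an interval of length $\Delta_P$, which includes zero if renewable surplus can occur. Without wear costs, the minimax gap is exactly $\Delta_PR^2T/(8B)$ when $T$ is even and $2B/(RT)$ is an integer, and a closed-form rule attains it. With entry costs and a linear usage cost totalling $\kappa\in(0,\Delta_P)$ per unit cycled, the gap for randomized controllers is asymptotic to $(\Delta_P-\kappa)R^2T/(18B)$ as $T$ (a multiple of three) and $B/(RT)$ grow. Thus any positive wear cost lowers the constant from $1/8$ to $1/18$. Finally, for a tariff with $n+1$ levels, no wear and even $T$, the gap is zero if and only if $B\ge nRT$, whatever the levels are.

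## I. Introduction

A home battery saves money by moving energy from cheap hours to expensive ones. When prices, loads and renewable generation follow no reliable statistical model, a common yardstick for its controller is the $T$-slot look-ahead solution [4]. This benchmark sees each frame of $T$ slots in advance. The gap to it measures how well capacity can substitute for foresight.

Lyapunov optimization gives storage controllers whose gap decreases with capacity [5], [6]. Li and Dong developed this approach for arbitrary inputs over a finite period, with both a fixed entry cost and a usage cost for the battery [2]. They later added load scheduling [1] and energy selling [3]. Suppose loads are served on arrival, both rate limits equal $R$, the usage cost is $k$ per unit, and the target change of battery level is zero. Then the long-run gap stated in [1, Theorem 1] is

$$\frac{(P_{\max}+k)R^2T}{B-4R}. \tag{1}$$

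To our knowledge, no lower bound in terms of capacity has been given for this benchmark.

Storage control has also been studied against other benchmarks. These include the optimal policy of a Markov model [7], the offline optimum in competitive ratio [8], the hindsight optimum under i.i.d. prices [9], and fixed classes of policies [10]. Benchmarks that respect a budget in every window appear in online learning [11], [12].

The closest lower bound is that of Braverman *et al.* [12], who use random-walk rewards to find the order of the regret against a windowed benchmark. Their budget is only spent and never refilled, and their bounds match up to constants and logarithms. We borrow their idea of a martingale price, and we use summation by parts as they do. The benchmark's profit in our construction is the variation of a bounded process that is a martingale away from its endpoints, in the spirit of Mertens and Zamir [13].

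In this paper, we determine how far (1) can be improved in the setting just described, for controllers that know the frame boundaries. There are three results, with exact hypotheses in Section V.

1. Without wear, the optimal gap is $\Delta_PR^2T/(8B)$, exactly so when $T$ is even and $2B/(RT)$ is an integer. It is attained by adding a time-varying damping term to the drift-plus-cost rule.
2. With any fixed wear cost $\kappa\in(0,\Delta_P)$, the optimal gap is asymptotically $(\Delta_P-\kappa)R^2T/(18B)$ for long frames and large $B/(RT)$. This is at least 18 times smaller than (1) in that limit, and no further improvement is possible.
3. Without wear, a tariff with $n+1$ levels has a critical capacity $nRT$ (for even $T$). From this capacity on, the gap is zero. We also find the exact gap in a range below it.

The lower bounds apply to the joint problem of [1], since loads that allow no delay are a special case of it. The upper bounds concern storage control only.

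Section II gives the model and Section III defines the minimax gap. Section IV presents the algorithms, Section V states the results, and Section VI concludes. Proofs are in the appendices.

*Notations:* We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

## II. System Model

We use the model of [1] with zero scheduling delay, $R_{\max}=D_{\max}=R$, and a linear usage cost.

### A. Loads and Energy Sources

At the start of slot $t$, the controller observes the load $L_t$, the renewable energy $S_t$ and the price $P_t$. Renewable energy serves the load first. This leaves a net demand $N_t=(L_t-S_t)^+$ or a surplus $U_t=(S_t-L_t)^+$. The grid supplies at most $E_{\max}$ per slot, where $E_{\max}\ge 2R$ and $N_t\le E_{\max}$.

Prices lie in a set $\mathcal P$ with minimum $P_{\min}\ge0$ and maximum $P_{\max}$. Let $\Delta_P=P_{\max}-P_{\min}>0$. A surplus is energy at price zero, so we allow $U_t>0$ only if $P_{\min}=0$.

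### B. Battery Operation

The battery level obeys $B_{t+1}=B_t+x_t$ and must stay in $[0,B]$. The net charge $x_t$ lies in

$$I_t=\big[-\min\{R,N_t\},\ \min\{R,\,U_t+E_{\max}-N_t\}\big].$$

Charging draws on the surplus before the grid. Relative to an idle battery, the cost of slot $t$ is

$$f_t(x)=P_t\big[(N_t-U_t+x)^+-N_t\big]+k|x|+C_{\rm rc}1_{\{x>0\}}+C_{\rm dc}1_{\{x<0\}}.$$

Here $k\ge0$ is the usage cost and $C_{\rm rc},C_{\rm dc}\ge0$ are the entry costs. Define

$$\kappa_c=k+C_{\rm rc}/R,\qquad \kappa_d=k+C_{\rm dc}/R,\qquad \kappa=\kappa_c+\kappa_d,\qquad \Pi=\Delta_P-\kappa .$$

Thus $\kappa$ is the wear cost of cycling one unit at full rate. We assume $\Pi>0$, since otherwise no cycle is profitable.

Let $\hat P_t=P_t$ if $U_t=0$, and $\hat P_t=0$ otherwise. Then

$$f_t(x)\ge \hat P_t\,x+\kappa_cx^++\kappa_dx^-\qquad(x\in I_t). \tag{2}$$

If $\kappa=0$, then $f_t$ is convex and piecewise linear, with slopes in $\mathcal P$.

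## III. Gap to $T$-Slot Look-Ahead: Problem Formulation

Divide $T_o=MT$ slots into $M$ frames of length $T$. Call a schedule $\{y_t\}$ on a frame *balanced* if $y_t\in I_t$ and $\sum_ty_t=0$. Let $u_m^{\rm opt}$ be the minimum of $\frac1T\sum_tf_t(y_t)$ over balanced schedules on frame $m$.

Balance is the condition placed on the comparison schedules in the proof of [1, Theorem 1] when $\Delta_u=0$. If $B\ge RT$, the same battery can run any balanced schedule from level $B/2$.

A real-time algorithm chooses $x_t$ from current and past inputs. It may randomize, and it knows the system parameters and the frame boundaries. The input sequence is arbitrary but fixed in advance. The *minimax gap* is

$$g^*=\inf_{\text{algorithms}}\ \limsup_{M\to\infty}\ \sup_{\text{inputs}}\ \Big\{\frac1{T_o}\sum_{t=0}^{T_o-1}\mathbb Ef_t(x_t)-\frac1M\sum_{m=0}^{M-1}u_m^{\rm opt}\Big\}. \tag{3}$$

A constant price shows that $g^*\ge0$.

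For each upper bound we find a $2P_{\max}$-Lipschitz function $W$ on $[0,B]$ such that, on every frame and for every balanced $y$,

$$\mathbb E\Big[\sum_t\big(f_t(x_t)-f_t(y_t)\big)+W(B_{\rm end})-W(B_{\rm start})\Big]\le\delta. \tag{4}$$

Summing over frames bounds the braces in (3) by $\delta/T+2P_{\max}B/T_o$. The lower bounds have a similar remainder. Hence all bounds below also hold for every finite $T_o$, up to $2P_{\max}B/T_o$.

## IV. Real-Time Algorithms

### A. No Wear: Damped Drift-Plus-Cost Control

**Algorithm 1.** Let $q=\Delta_P/B$ and $\lambda(b)=P_{\max}-qb$. Number the slots of each frame $t=1,\dots,T$, and let $c_t=\min\{t,T+1-t\}$. Choose

$$x_t=\arg\min_{x\in I_t}\Big\{f_t(x)-\lambda(B_t)x+\frac{qc_t}{2}x^2\Big\}. \tag{5}$$

When $U_t=0$, this is the projection of $(\lambda(B_t)-P_t)/(qc_t)$ onto $I_t$. Setting $c_t=0$ gives the usual drift-plus-cost rule with weight $1/q$.

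### B. With Wear: Tracking a Tube

Measure energy in units of $R$, so that $R=1$. Let $F_t$ be the convex envelope of $f_t$ on $I_t$. Set

$$q=\Pi/(B-4T),\qquad \lambda(b)=P_{\max}-\kappa_d-q(b-2T).$$

At the start of each frame, fix $\lambda=\lambda(B_{\rm start})$. Within the frame we use continuous time $s\in[0,T]$, with slot $t$ occupying $(t-1,t]$. Write $\ell=T-s$.

*Sides.* Slot $t$ has side $+$ and interval $J_t=[0,1]$ if $\lambda\ge\hat P_t+(\kappa_c-\kappa_d)/2$. Otherwise it has side $-$ and $J_t=[-1,0]$. Let $\tau_\pm(s)$ be the time spent on each side up to time $s$.

The first side whose time reaches $T/3$ is the *leading* side. We describe the rule when this side is $+$. The other case is its mirror image, and the two agree until the leading side is known.

*Covers.* The cover at time $s$ is $[-1,1]$ if the current side is $+$ and $\tau_+(s)>T/3$. Otherwise it is $J_t$. Let $\gamma(s)$ be its center and $e(s)$ its half-length.

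*Tube.* We define an interval $[Y^-(s),Y^+(s)]$, with width $\omega$ and midpoint $\mu$, in two stages.

- Stage 1 lasts until $\omega$ reaches $2T/3$. In it, $w=2(\tau_+-T/3)^+$, $Y^+=\tau_+$ and $Y^-=-\tau_--w/2$.
- Stage 2 is the rest of the frame. In it, $w=\frac23(\ell-\tau_-)^+$, $Y^+=\ell$ and $Y^-=-\ell+w$.

**Algorithm 2.** Let $c(s)=\omega(s)/(2e(s))$ and $V(0)=0$. During slot $t$, solve $V'=v$, where

$$v(s)=\arg\min_{v\in I_t\cap J_t}\Big\{F_t(v)-\lambda v+q\big(V(s)-\mu(s)\big)v+\frac{qc(s)}2\big(v-\gamma(s)\big)^2\Big\}. \tag{6}$$

Put $\bar x_t=V(t)-V(t-1)$. Draw $x_t\in I_t\cap J_t$, with fresh randomness, so that $\mathbb Ex_t=\bar x_t$ and $\mathbb Ef_t(x_t)=F_t(\bar x_t)$.

The right side of (6) is bounded and measurable in $s$. For $0<s<T$ it is continuous and nonincreasing in $V$. So the differential equation has a unique solution, and $\bar x_t$ uses no input after slot $t$.

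The required draw also exists. By (2), $F_t(0)=0$, and no linear piece of $F_t$ extends to both sides of $0$. We draw one of the two endpoints of the piece containing $\bar x_t$.

### C. Finite Tariffs: Zone Control

Let $\kappa=0$ and $\mathcal P=\{p_0<\dots<p_n\}$. Choose thresholds $B=\theta_0>\dots>\theta_n=0$, and call $(\theta_j,\theta_{j-1})$ *zone $j$*. Price-dependent target levels of this kind are classical [7]. What matters here is their spacing, which Appendix E specifies.

**Algorithm 3.** In slot $t$, let $v_j$ minimize $f_t(x)-\frac12(p_{j-1}+p_j)x$ on $I_t$, so that $v_1\le\dots\le v_n$. Move the level for one unit of time as follows.

- In zone $j$, move at velocity $v_j$.
- At $\theta_j$, move up if $j\ge1$ and $v_j>0$. Move down if $j<n$ and $v_{j+1}<0$. Otherwise rest.

The action $x_t$ is the net displacement.

## V. Performance Analysis

### A. A Lower Bound for All Algorithms

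**Proposition 1.** *Let $h=RT/2$ if $\kappa=0$ and $T$ is even, or let $h=RT/3$ if $3$ divides $T$. Let $z_0<\dots<z_n$ satisfy $z_j-\kappa_c\in\mathcal P$ and $z_j+\kappa_d\in\mathcal P$. Put $H=\sum_{j=1}^n(z_j-z_{j-1})^{-1}$. Then*

$$g^*\ge\frac{2nh-B}{2HT}.$$

*Proof:* See Appendix A.

If $\mathcal P$ is an interval, take $n=\lceil B/h\rceil$ and space the $z_j$ equally over $[P_{\min}+\kappa_c,\,P_{\max}-\kappa_d]$. Then $H=n^2/\Pi$, and

$$g^*\ge\frac{\Pi h^2}{2BT}(1-\epsilon^2),\qquad 0\le\epsilon=1-\frac B{nh}<\frac hB. \tag{7}$$

*Remark:* The bound with $h=RT/3$ extends to the convex usage cost $C_u(\overline{x_u})$ of [1], with $k=C_u'(2R/3)$. The comparison schedule in Appendix A has $\overline{x_u}=2R/3$ in every frame. The algorithm's usage cost is at least the tangent to $C_u$ at that point.

### B. The Gap Without Wear

**Theorem 1.** *Let $\kappa=0$, let $T$ be even, and let $\mathcal P=[P_{\min},P_{\max}]$. Then*

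$$\Big(1-\frac{R^2T^2}{4B^2}\Big)\frac{\Delta_PR^2T}{8B}\ \le\ g^*\ \le\ \frac{\Delta_PR^2T}{8B}.$$

*Algorithm 1 achieves the upper bound. If $2B/(RT)$ is an integer, then $g^*$ equals the upper bound.*

*Proof:* The lower bounds follow from (7). For the upper bound, see Appendix B.

*Remark:* Without damping, rule (5) loses at least a factor of two. Let $c_t=0$, $B\ge RT$ and $N_t=R$, and start with an empty battery. Keep the price just below $\lambda(B_t)$ for one frame and just above it for the next, and repeat. The rule fills and drains the battery without profit. The price moves by $qR$ per slot, so the benchmark earns $qR^2T/4=\Delta_PR^2T/(4B)$ per slot.

### C. The Gap With Wear

**Theorem 2.** *Let $0<\kappa<\Delta_P$, let $3$ divide $T$, and let $\mathcal P=[P_{\min},P_{\max}]$. If $B\ge(4+2\Pi/\kappa)RT$, then*

$$\Big(1-\frac{R^2T^2}{9B^2}\Big)\frac{\Pi R^2T}{18B}\ \le\ g^*\ \le\ \frac{\Pi R^2(T+9/4)}{18(B-4RT)}.$$

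*Algorithm 2 achieves the upper bound. In particular, for fixed $\kappa$, we have $g^*\sim\Pi R^2T/(18B)$ as $T\to\infty$ and $B/(RT)\to\infty$.*

*Proof:* The lower bound follows from (7). For the upper bound, see Appendices C and D.

*Remark:* The constant does not return to $1/8$ as $\kappa\to0$. Without wear, a single slot can be marginal for both charging and discharging. The benchmark can therefore move $RT/2$ in whichever direction the next price change favors. With wear, a slot is marginal in at most one direction. The hardest frame then offers charging for one third of the time and discharging for another third, and it settles in the last third. The gap is quadratic in the energy moved, which gives the ratio $4/9$.

### D. Critical Capacity for a Finite Tariff

**Theorem 3.** *Let $\kappa=0$, let $T$ be even, and let $\mathcal P=\{p_0<\dots<p_n\}$ with $n\ge1$. Then $g^*=0$ if and only if $B\ge nRT$.*

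*Moreover, put $\Delta_j=p_j-p_{j-1}$ and $H=\sum_j\Delta_j^{-1}$. If $B>nRT-\frac12RTH\min_j\Delta_j$, then Algorithm 3 is optimal and*

$$g^*=\frac{(nRT-B)^+}{2HT}.$$

*Proof:* Proposition 1 with $z_j=p_j$ gives the lower bound for every $B$. For the upper bound, see Appendix E.

*Remark:* The critical capacity depends only on the number of price levels. For example, a three-stage tariff together with free surplus has $n=3$. If wear is ignored, a battery of capacity $3RT$ then matches $T$ slots of foresight, up to a total cost that does not grow with $T_o$.

## VI. Conclusion

For a lossless battery with equal rate limits and loads served on arrival, the $T/B$ rate in [1] cannot be improved when prices range over an interval. The optimal constant is $1/8$ without wear. It is asymptotically $1/18$ with entry costs or a linear usage cost. Without wear, a finite tariff allows the gap to vanish at an explicit finite capacity. We have not determined the sharp constants for unequal rate limits, strictly convex usage costs, deferrable loads, or unknown frame boundaries.

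## Appendix A: Proof of Proposition 1

Let $Z_0,Z_1,\dots$ be the stationary Markov chain on $\{z_j\}$ with

$$\Pr(Z_m=z_{j-1},Z_{m+1}=z_j)=\Pr(Z_m=z_j,Z_{m+1}=z_{j-1})=\frac1{2H(z_j-z_{j-1})}.$$

These probabilities sum to one. The chain has zero drift at interior levels and negative drift at $z_n$. Also,

$$\mathbb E|Z_{m+1}-Z_m|=\frac nH,\qquad \mathbb E\big[(Z_{m+1}-Z_m)1_{\{Z_m=z_0\}}\big]=\frac1{2H}. \tag{8}$$

Take $L_t=R$ and $S_t=0$, so that $I_t=[-R,R]$. Each slot of frame $m$ is given a level $z(t)$, equal to $Z_m$ before a jump and $Z_{m+1}$ after it.

- If $h=RT/2$, the jump is at mid-frame and $P_t=z(t)$.
- If $h=RT/3$, the jump is after two thirds of the frame. The price is $Z_m-\kappa_c$ in the first third and $Z_m+\kappa_d$ in the second. In the last third it is $Z_{m+1}+\kappa_d$ after an upward jump, and $Z_{m+1}-\kappa_c$ after a downward jump.

In both cases, a balanced schedule can charge $h$ units at full rate at the lower of the two levels and discharge them at the higher one. Including wear, it earns $h|Z_{m+1}-Z_m|$. By (8), $\mathbb E[Tu_m^{\rm opt}]\le-nh/H$.

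For the algorithm, (2) gives $f_t(x)\ge z(t)x$ on $I_t$. Let $b_m\in[0,B]$ be its battery level just before the jump in frame $m$. Summation by parts gives

$$\sum_tf_t(x_t)\ge Z_MB_{T_o}-Z_0B_0-\sum_mb_m(Z_{m+1}-Z_m).$$

Given $Z_0,\dots,Z_m$, the level $b_m$ is independent of $Z_{m+1}$. The drift is positive only at $z_0$, so (8) gives $\mathbb E[b_m(Z_{m+1}-Z_m)]\le B/(2H)$.

The expected total gap is therefore at least $M(2nh-B)/(2H)-P_{\max}B$. Some fixed input attains at least this expectation. ∎

## Appendix B: Upper Bound in Theorem 1

*Feasibility.* Suppose $x_t>0$. By (5), the left slope of $f_t$ at $x_t$ is at most $\lambda(B_t)-qc_tx_t$. Since $c_t\ge1$, this is at most $\lambda(B_{t+1})$. The slope is at least $P_{\min}=\lambda(B)$, so $B_{t+1}\le B$. In the same way, $x_t<0$ implies $B_{t+1}\ge0$.

*Cost.* Let $W(b)=-P_{\max}b+qb^2/2$, so that $W'=-\lambda$. Fix a frame and a balanced $y$. Put $V_t=\sum_{i\le t}x_i$, $Y_t=\sum_{i\le t}y_i$ and $\lambda_0=\lambda(B_{\rm start})$. Optimality in (5) gives

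$$f_t(x_t)-f_t(y_t)\le\big(\lambda_0-qV_{t-1}-qc_tx_t\big)(x_t-y_t).$$

The change in $W$ over the frame is $-\lambda_0V_T+qV_T^2/2$. So the left side of (4) is at most $qA$, where

$$A=\sum_t(V_{t-1}+c_tx_t)(y_t-x_t)+\tfrac12V_T^2 .$$

We have $\frac12V_T^2=\sum_t(V_{t-1}x_t+\frac12x_t^2)$. Since $Y_T=0$, we also have $\sum_tV_{t-1}y_t=-\sum_tx_tY_t$. Put $\bar c_t=c_t-\frac12$ and $\bar Y_t=Y_t-\frac12y_t$. Then

$$A=\sum_t\big[x_t(\bar c_ty_t-\bar Y_t)-\bar c_tx_t^2\big]\le\sum_t\frac{(\bar c_ty_t-\bar Y_t)^2}{4\bar c_t}.$$

The cross terms cancel, because $\sum_t\bar Y_ty_t=Y_T^2/2=0$. Moreover, $|y_t|\le R$, and balance gives $|\bar Y_t|\le R\bar c_t$. Hence $A\le\frac12R^2\sum_t\bar c_t=R^2T^2/8$. This is (4) with $\delta=qR^2T^2/8$. ∎

## Appendix C: The Tube Inequality

Let $R=1$, and define $\pi(s)=V(s)-\mu(s)+c(s)\big(v(s)-\gamma(s)\big)$.

**Lemma 1.** *For every sequence of sides, $|\pi(s)|\le T$. If $y_t\in J_t$ for all $t$ and $\sum_ty_t=0$, then, with $y(s)=y_t$ on slot $t$,*

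$$\int_0^T\pi(y-v)\,ds+\tfrac12V(T)^2\le\frac{T^2}{18}.$$

*Proof:* By symmetry, let the leading side be $+$.

*1) Geometry of the tube.* Until a side leads, $\omega=s<2T/3$. For the rest of Stage 1, $\omega=T/3+\tau_-+w$. At the end $s_1$ of Stage 1 we therefore have $\tau_-+w=T/3$. This gives

$$\ell=T/3+w/2=\tau_+,\qquad \ell-\tau_-=3w/2 .$$

So $w$, $Y^+$ and $Y^-$ are continuous at $s_1$.

The tube expands during Stage 1 and lies in $[-\ell,\ell]$ during Stage 2. It thus always lies in $[-\ell,\ell]$. Since $|V|\le s$ and $|c(v-\gamma)|\le\omega/2$, we get $|\pi|\le s+\ell=T$.

Let $Y(s)=\int_0^sy$, and put $a=Y-Y^-$ and $b=Y^+-Y$, so that $a+b=\omega$. We have

$$\max\{-\tau_-,-\ell\}\le Y\le\min\{\tau_+,\ell\}.$$

In both stages this gives $b\ge0$ and $a\ge w/2$. Next, in Stage 1, either $w=0$ or $w\le T/3\le\omega-w$. In Stage 2, $w\le2\ell/3$ and $\omega=2\ell-w$. So $w\le\omega/2$ throughout.

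With $\xi=a/\omega$, $\eta=b/\omega$ and $\zeta=w/\omega$, the state therefore satisfies

$$\xi,\eta\ge0,\qquad \xi+\eta=1,\qquad 0\le\zeta\le\min\{2\xi,\tfrac12\}. \tag{9}$$

*2) Eliminating $v$.* Since $Y(T)=0$, we have $\frac12V(T)^2=\int_0^T(V-Y)(v-y)\,ds$. The quantity to be bounded thus equals

$$\int_0^T\big(Y-\mu+c(v-\gamma)\big)(y-v)\,ds .$$

Maximizing the integrand over real $v$ bounds this by $\int_0^Tr\,ds$, where

$$r=\frac{\big(Y-\mu+c(y-\gamma)\big)^2}{4c}.$$

*3) A potential.* On the set (9), define

$$\Phi(a,b,w)=\begin{cases}b(a+w)+a^2b/\omega,&\mathcal D_1:\ \xi\le\eta,\\[2pt] b(a+w)+a^2b/\omega+wab(a-b)/\omega^2,&\mathcal D_2:\ \xi\ge\eta,\ 2\zeta\xi\le\eta,\\[2pt] 2ab+wb^2/\omega,&\mathcal D_3:\ 2\zeta\xi\ge\eta.\end{cases}$$

Since $\zeta\le\frac12$, we have $\xi\ge\eta$ on $\mathcal D_3$. The first two formulas agree when $\xi=\eta$. The last two differ by $\omega^2\xi\eta(2\zeta\xi-\eta)$. So $\Phi$ is continuous, and it tends to $0$ as $\omega\to0$.

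Let $\Phi_a,\Phi_b,\Phi_w$ denote the partial derivatives of each piece, *divided by $\omega$*:

| | $\Phi_a$ | $\Phi_b$ | $\Phi_w$ |
|---|---|---|---|
| $\mathcal D_1$ | $2\eta-\eta^3$ | $\xi+\xi^3+\zeta$ | $\eta$ |
| $\mathcal D_2$ | $2\eta-\eta^3+\zeta\eta^2(4\xi-1)$ | $\xi+\xi^3+\zeta(1+\xi^2-4\xi^2\eta)$ | $\eta+\xi\eta(\xi-\eta)$ |
| $\mathcal D_3$ | $2\eta-\zeta\eta^2$ | $2\xi+\zeta\eta(1+\xi)$ | $\eta^2$ |

We claim that each piece satisfies:

- (a) $\Phi_a\ge\eta^2$ and $\eta^2\le\Phi_w\le1$;
- (b) $\Phi_b\ge2\xi^2$ when $\zeta=0$;
- (c) $\Phi_a+\Phi_w\le2(1-\xi^2)$;
- (d) $\Phi_b\le2(1-\eta^2)$;
- (e) $3\Phi_b-\Phi_a+\Phi_w\ge6\xi^2$.

Claims (a) and (b) can be read from the table, using $\xi+\xi^3\ge2\xi^2$ and, on $\mathcal D_2$, $\Phi_w\le2\eta\le1$. The slacks in the other three are:

| | (c) | (d) | (e) |
|---|---|---|---|
| $\mathcal D_1$ | $\xi^2\eta$ | $\xi\eta(3+\xi)-\zeta$ | $3\zeta+\xi\eta(\eta-\xi)$ |
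| $\mathcal D_2$ | $\eta^2\big(\xi-\zeta(4\xi-1)\big)$ | $\xi\eta(3+\xi)-\zeta(1+\xi^2-4\xi^2\eta)$ | $\zeta\big(3+3\xi^2+\eta^2-4\xi\eta(3\xi+\eta)\big)$ |
| $\mathcal D_3$ | $\eta(2\xi-\eta+\zeta\eta)$ | $\eta\big(2\xi-\zeta(1+\xi)\big)$ | $\eta\big(6\xi-2+\eta+\zeta(3+3\xi+\eta)\big)$ |

All nine slacks are nonnegative:

- On $\mathcal D_1$, only (d) needs an argument. If $\xi\le\frac13$, then $\xi\eta(3+\xi)\ge2\xi\ge\zeta$. If $\frac13\le\xi\le\frac12$, then $\xi\eta(3+\xi)\ge\frac23>\zeta$.
- On $\mathcal D_2$, we have $\zeta\le\eta$. So the slack in (c) is at least $\eta^2(2\xi-1)^2$, and that in (d) is at least $\eta(3\xi-1)$. For (e), use $4\xi\eta\le1$ and $3\xi+\eta\le3$.
- On $\mathcal D_3$, use $\xi\ge\frac12\ge\zeta$.

*4) Differential inequalities.* We show that

$$8r+\frac{d\Phi}{ds}\le\frac{d(\omega^2)}{ds}\ \text{ in Stage 1},\qquad 8r+\frac{d\Phi}{ds}\le0\ \text{ in Stage 2}. \tag{10}$$

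The path $(a,b,w)$ is piecewise linear, and the regions are defined by polynomial inequalities. So the frame splits into finitely many intervals, on each of which one piece of $\Phi$ applies.

At a given state, the left sides of (10) are convex in $y$, and the right sides do not depend on $y$. It suffices to check the two endpoints of $J_t$. The cases are:

| Row | Situation | $y$ | $(a',b',w')$ | $8r/\omega$ |
|---|---|---|---|---|
| 1 | Stage 1, cover $J_t$ | $\max J_t$ | $(1,0,0)$ | $2\xi^2$ |
| 2 | | $\min J_t$ | $(0,1,0)$ | $2\eta^2$ |
| 3 | Stage 1, cover $[-1,1]$ | $1$ | $(2,0,2)$ | $4\xi^2$ |
| 4 | | $0$ | $(1,1,2)$ | $(\xi-\eta)^2$ |
| 5 | Stage 2, $w>0$, side $+$ | $1$ | $(\frac23,-2,-\frac23)$ | $4\xi^2$ |
| 6 | | $0$ | $(-\frac13,-1,-\frac23)$ | $(\xi-\eta)^2$ |
| 7 | Stage 2, $w>0$, side $-$ | $0$ | $(\frac13,-1,-\frac43)$ | $2\xi^2$ |
| 8 | | $-1$ | $(-\frac23,0,-\frac43)$ | $2\eta^2$ |
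| 9 | Stage 2, $w=0$, side $+$ | $1$ | $(0,-2,0)$ | $4\xi^2$ |
| 10 | | $0$ | $(-1,-1,0)$ | $(\xi-\eta)^2$ |
| 11 | Stage 2, $w=0$, side $-$ | $0$ | $(-1,-1,0)$ | $2\xi^2$ |
| 12 | | $-1$ | $(-2,0,0)$ | $2\eta^2$ |

Divide (10) by $\omega$. Rows 1–3 follow from (c), (d) and $\Phi_w\ge0$. In row 4, (a), (c) and (d) give

$$(\xi-\eta)^2+\Phi_a+\Phi_b+2\Phi_w\le(\xi-\eta)^2+5-2\xi^2-2\eta^2=4 .$$

Row 5 is (e). By (e) and (a), the normalized decrease of $\Phi$ in row 6 is at least

$$2\xi^2+\tfrac23\Phi_a+\tfrac13\Phi_w\ge2\xi^2+\eta^2\ge(\xi-\eta)^2 .$$

In row 7 it is at least $2\xi^2+\Phi_w$. Row 8 follows from (a). Rows 9–12 follow from (a) and (b). This proves (10).

Finally, $\Phi$ vanishes at both ends of the frame. Integrating (10) gives $8\int_0^Tr\,ds\le\omega(s_1)^2=4T^2/9$. ∎

## Appendix D: Upper Bound in Theorem 2

Let $R=1$. The assumption on $B$ says that $qT\le\kappa/2$. Write $\tilde F_t(x)=F_t(x)-\lambda x$. The right side of (2) is convex, so (2) also holds for $F_t$. The choice of sides then gives

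$$\tilde F_t(y)\ge\tfrac\kappa2|y|\qquad(y\in I_t\setminus J_t). \tag{11}$$

Optimality in (6) gives

$$\tilde F_t(v)-\tilde F_t(y)\le q\pi(y-v)\qquad(y\in I_t\cap J_t). \tag{12}$$

*Feasibility.* Taking $y=0$ in (12) and using Lemma 1 gives $\tilde F_t(v)\le qT|v|$.

Suppose a frame starts above level $B-T$. Then $\lambda<P_{\min}+\kappa_c-qT$, so (2) gives $\tilde F_t(v)>qTv$ for all $v>0$. Hence $v\le0$ throughout the frame, and so $x_t\le0$. Likewise, a frame that starts below level $T$ has no discharge. A frame changes the level by at most $T$, so the level stays in $[0,B]$.

*Cost.* Let $y$ be balanced. Form $y^\circ$ by setting to zero every $y_t\notin J_t$, and let $D=\sum_t|y_t-y_t^\circ|$. Then $|\sum_ty^\circ_t|\le D$. Shrinking entries of one sign toward zero gives $\hat y$ with

$$\hat y_t\in J_t,\qquad \sum_t\hat y_t=0,\qquad \sum_t|\hat y_t-y^\circ_t|\le D .$$

By Jensen's inequality, (11), (12) and $|\pi|\le T$,

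$$\sum_t\big[\tilde F_t(\bar x_t)-\tilde F_t(y_t)\big]\le q\int_0^T\pi(y^\circ-v)\,ds-\frac{\kappa D}2\le q\int_0^T\pi(\hat y-v)\,ds .$$

Now apply Lemma 1, and use $F_t\le f_t$ and $\sum_ty_t=0$. This gives

$$\sum_t\big[F_t(\bar x_t)-f_t(y_t)\big]-\lambda V(T)+\frac q2V(T)^2\le\frac{qT^2}{18}.$$

Let $W$ satisfy $W'(b)=-\lambda(b)$. It is $2P_{\max}$-Lipschitz on $[0,B]$, because $2qT\le\kappa<\Delta_P$. Given $B_{\rm start}$, the errors $x_t-\bar x_t$ are independent, with mean zero and variance at most $\frac14$. Therefore

$$\mathbb E\big[W(B_{\rm end})-W(B_{\rm start})\big]\le-\lambda V(T)+\frac q2V(T)^2+\frac{qT}8 .$$

Since $\mathbb Ef_t(x_t)=F_t(\bar x_t)$, inequality (4) holds with $\delta=qT(T+9/4)/18$. ∎

## Appendix E: Upper Bound in Theorem 3

Let $h=RT/2$ and $\delta=(2nh-B)^+/(2H)$. The hypothesis says that $\delta<h\Delta_j/2$ for all $j$, and it holds whenever $B\ge nRT$. Choose zone widths $\beta_j\ge2h-2\delta/\Delta_j$ with $\sum_j\beta_j=B$. Then

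$$\beta_j>h,\qquad \Delta_j(h-\beta_j/2)\le\delta. \tag{13}$$

Let $v(s)$ be the velocity in Algorithm 3. Call $\lambda(s)$ *valid* if $v(s)$ minimizes $f_t(x)-\lambda(s)x$ on $I_t$. The slopes of $f_t$ lie in $\mathcal P$, so every value in $[p_{j-1},p_j]$ is valid in zone $j$.

The value $p_j$ is also valid at rest at $\theta_j$. For $0<j<n$, this is because $0$ lies between the minimizers $v_j$ and $v_{j+1}$. For $j=0$ or $j=n$, it follows from the monotonicity of $f_t(x)-p_jx$.

Let $W$ have slope $-p_j$ at the levels whose nearest threshold is $\theta_j$. By Jensen's inequality, for any valid $\lambda$ the left side of (4) is at most

$$A=\int_0^T\lambda(v-y)\,ds+W(B_{\rm end})-W(B_{\rm start}).$$

Put $\Omega_j(b)=W(b)-W(\theta_j)+p_j(b-\theta_j)$. At distance $d$ from $\theta_j$, in an adjacent zone of width $\beta$ and price step $\Delta$, we have $\Omega_j=\Delta(d-\beta/2)^+$. On any time interval with $\lambda=p_j$, the sum of $\int\lambda v$ and the change in $W$ equals the change in $\Omega_j$.

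The level travels at most $2h$ in a frame. By (13), it crosses at most one whole zone. This leaves three cases.

*1) No threshold is met.* Take $\lambda$ constant, equal to minus the slope of the chord of $W$ between the two end levels. If they coincide, any valid constant will do. Then $A=0$.

*2) Only $\theta_j$ is met.* Let the frame end at distance $d$ from $\theta_j$, in a zone with parameters $(\beta,\Delta)$. The choice $\lambda\equiv p_j$ gives $A\le\Delta(d-\beta/2)^+$. This is at most $\delta$ unless $d>\max\{h,\beta/2\}$.

In that event, switch $\lambda$ to the zone's other price at the last time $s^*$ that the level is at $\theta_j$. Since $|\int_0^{s^*}y|\le Rs^*\le2h-d$,

$$A\le\Delta(d-\beta/2)-\Delta d+\Delta(2h-d)\le\Delta(h-\beta/2)\le\delta .$$

*3) One zone $(\beta,\Delta)$ is crossed, from $\theta_i$ to $\theta_j$.* Let the crossing start at time $s^*$. Let the frame end at distance $d$ from $\theta_j$, in a zone $(\beta',\Delta')$. Take $\lambda=p_i$ before $s^*$ and $\lambda=p_j$ after it. Since $Rs^*\le2h-\beta-d$,

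$$A\le\Delta(2h-\beta-d)-\frac{\Delta\beta}2+\Delta'\Big(d-\frac{\beta'}2\Big)^+ .$$

If $d\le\beta'/2$, then $\beta>h$ gives $A\le\Delta(h-\beta/2)\le\delta$. Otherwise $h/2<d<h$. The first two terms then sum to less than zero, and the last is at most $\Delta'(h-\beta'/2)\le\delta$.

Thus (4) holds in every case. ∎
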